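# The largest gain from shrinkage in selection consistent penalized least squares

Claude

*Autonomous unpublished manuscript*

The sparse Bridge estimator of Kwon, Kim and Choi uses one penalty both to select variables and to shrink the selected coefficients. We determine how much any such penalty can gain over the oracle least squares estimator. Consider Gaussian regression with $q$ relevant variables, $2q\le p<n$, and nonzero coefficients of the order of $b$ standard errors, where $b$ exceeds a large multiple of $(\log p)^{1/2}$ and $b=o(q^{1/2})$. In the worst case over designs whose Gram eigenvalues lie in $[1/2,3/2]$, selecting first and shrinking afterwards lowers the standardized prediction loss by order $q/b^2$. We prove that the best order for a selection consistent global minimizer of penalized least squares is $\min\{q/b^2,q^{1/2}\}$. The bound covers all permutation invariant penalties, convex or not, separable or not, and however they are tuned. The sparse Ridge estimator attains it. For sign consistent estimators tuned over $M$ arbitrary fixed penalties, $q^{1/2}$ is replaced by $\{q(1+\log M/\log q)\}^{1/2}$, provided $p$ is polynomial in $q$ and $\log M\le q^{1-\delta}$.

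AMS 2000 subject classifications: Primary 62J07; secondary 62J05, 62C20.

Keywords and phrases: Bridge, Diverging number of parameters, Lower bound, Nonconvex penalty, Stein shrinkage, Variable selection.

## 1. INTRODUCTION

Consider the Gaussian linear model
$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma_0^2I),$$
where $X$ is a fixed $n\times p$ matrix and the support $S$ of $\beta^*$ has $q$ elements. Let $\mathcal L(\beta)=\|y-X\beta\|_2^2/2n$. A penalized estimator is a global minimizer
$$\hat\beta\in\arg\min_\beta\{\mathcal L(\beta)+P(\beta)\},\tag{1}$$
and the oracle estimator $\hat\beta^o$ minimizes $\mathcal L$ over the vectors that vanish outside $S$. Penalties that are flat away from the origin, such as the Scad [5] and the Mcp [20], are designed to reproduce $\hat\beta^o$. Under eigenvalue conditions they can do so for signals of order $\sigma_0(\log p/n)^{1/2}$ [15, 20].

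The oracle estimator can itself be improved by shrinkage [10], and several penalties are meant to shrink while they select. Kwon, Kim and Choi [12] proposed the sparse Bridge penalty, which has slope $\lambda$ at the origin and agrees with $\gamma|\beta_j|^\nu$, up to a constant, for large $|\beta_j|$. They proved that the global minimizer is asymptotically the Bridge estimator fitted on $S$. Their conditions include
$$\min_{j\in S}|\beta_j^*|\gg\lambda\gg(p/n)^{1/2},\qquad \gamma q^{1/2}=o(\lambda).\tag{2}$$
The Mnet [9], the moderately clipped Lasso [13] and subset selection with shrinkage [8, 16] have the same aim. Alternatively, one can select first and shrink in a second step, as studied by Zheng, Fan and Lv [23].

Condition (2) asks for strong signals and little shrinkage, and one may hope that a better penalty would remove both restrictions. The lower bounds known to us do not decide this. Irrepresentable conditions are necessary for certain families of convex penalties [11, 14, 22]. The general risk lower bounds in [1, 3, 17] also require convexity. The bounds in [21] allow nonconvex penalties, but they concern poor local minimizers of separable penalties on ill-conditioned designs.

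In this paper, we find the best order of improvement over $\hat\beta^o$ that (1) can guarantee together with correct selection. The guarantee is uniform over well-conditioned designs with $2q\le p<n$ and over nonzero coefficients of a common order above the selection threshold. There are three results.

- A single design and coefficient vector limit the improvement of all permutation invariant penalties at once.
- A similar limit holds for any list of $M$ penalties fixed in advance, without convexity, separability, continuity or symmetry.
- The sparse Ridge penalty and simple modifications of it attain these limits. For lists, the bounds match when correct signs are required, $p$ is polynomial in $q$ and $\log M\le q^{1-\delta}$.

Near the selection threshold, the improvement available from a single penalty is of order $q^{1/2}$, while the two-step method achieves $q/\log p$.

Section 2 defines the gain and the estimators, and Section 3 states the results. Section 4 works out two examples. Section 5 has concluding remarks, and the proofs are in the Appendix.

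## 2. THE GAIN FROM SHRINKAGE

### 2.1 Definitions

We rescale the response so that $\sigma_0^2=n$. Coefficients are then measured in units of the standard error $\sigma_0/n^{1/2}$. The *gain* of a vector $\beta$ is
$$G(\beta)=\{\|X(\hat\beta^o-\beta^*)\|_2^2-\|X(\beta-\beta^*)\|_2^2\}/\sigma_0^2 .$$
The standardized loss of $\hat\beta^o$ has the $\chi^2_q$ distribution, so a gain of order $q$ removes a fixed fraction of it.

A *penalty* is any Borel function $P:\mathbb R^p\to(-\infty,\infty]$ that is bounded below and not identically infinite. Constraints are therefore allowed. We call $P$ *symmetric* if it is invariant under permutations of the coordinates. The Bridge, sparse Bridge, Scad, Mcp, Mnet and sorted $\ell_1$ penalties are symmetric, with or without a cardinality constraint.

Let $\Sigma=X'X/n$. We denote by $\mathcal M$ the set of pairs $(X,\beta^*)$ such that $\Sigma$ has unit diagonal and eigenvalues in $[1-r,1+r]$, $|S|=q$, and
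$$b\le|\beta_j^*|\le3b\quad(j\in S),\qquad \sum_{j\in S}(|\beta_j^*|-2b)^2\le qw^2.\tag{3}$$
Here $b$ is the signal strength and $w$ is the spread of the effect sizes. The main case is $w=b$, where the second restriction in (3) follows from the first.

### 2.2 Estimators

Let $\mu=2b$. When $w=b$, one may instead take $\mu=0$ throughout.

Let $\hat s$ be the sign vector of the full least squares estimator after hard thresholding at $b/2$. Let $\tilde\beta$ be the least squares estimator on the support of $\hat s$. The *two-step estimator* is
$$\hat\beta^{ts}=\tilde\beta-\alpha(\tilde\beta-\mu\hat s).$$

For $0<\gamma\le1/4$ and $\lambda>\gamma$, define $J$ by $J(0)=0$ and
$$\nabla J(x)=\{\lambda-(1-2\gamma)x^2/\lambda\}I(x<\lambda)+2\gamma xI(x\ge\lambda),\qquad x>0.$$
This is the sparse Ridge penalty, that is, the penalty of [12] with $\nu=2$ and $a=\lambda/(\lambda-\gamma)$. For $t\in\mathbb R^p$, let
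$$P_t(\beta)=\sum_{j=1}^pJ(|\beta_j|)-2\gamma\mu\|\beta\|_1+t'\beta.\tag{4}$$
The second term moves the target of shrinkage from $0$ to $\pm\mu$. The third will cancel the largest effects of correlation. The penalty $P_0$ is symmetric, and for $\mu=0$ it is exactly the sparse Ridge penalty.

## 3. THEORETICAL PROPERTIES

We use the following conditions, in which $p,q,r,b,w$ may depend on $n$.

(C1) $2q\le p<n$.

(C2) $0<r\le1/2$.

(C3) $b^2\ge C_0\log p$ and $1\le w\le b$.

(C4) $q/w^2\to\infty$ as $n\to\infty$.

Condition (C2) implies the design conditions (A1) and (A2) of [12]. Condition (C3) makes correct selection possible. Condition (C4) is used only for asymptotic statements. We take $C_0=10^6$ and $c_0=10^{-4}$, and make no attempt to optimize constants. The letter $C$ denotes an absolute constant whose value may change.

For $k\ge1$, define
$$\Gamma^*=\frac q{w^2},\qquad \Delta_k=\frac{b(qk)^{1/2}}{rw},\qquad\Gamma_k=\min\{\Gamma^*,\Delta_k\}.$$

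### 3.1 Gain of the two-step estimator

We first record the benchmark. It is a version of classical facts about shrinkage [2, 10]; see also [23].

**Proposition 3.1.** *Assume (C1)–(C3).*

(a) *Let $\alpha=c_0/w^2$. For every pair in $\mathcal M$, with probability at least $1-Cw^2/q$, we have $\operatorname{sign}(\hat\beta^{ts})=\operatorname{sign}(\beta^*)$ and $G(\hat\beta^{ts})\ge c_0\Gamma^*/2$.*

(b) *For every estimator $\hat\beta$ there is a pair in $\mathcal M$ such that*
$$\mathbf P\{\operatorname{supp}(\hat\beta)=S,\ G(\hat\beta)>C\Gamma^*\}\le2e^{-\Gamma^*}.$$

### 3.2 Limits on the gain of penalized estimators

The next theorem covers the whole range in which $\Delta_1\le\Gamma^*$.

**Theorem 3.2.** *Assume (C1)–(C3) and $bw\le q^{1/2}$. There are a pair $(X,\beta^*)\in\mathcal M$ and an event of probability at least $1-C/q$ on which the following holds. For every symmetric penalty $P$, every global minimizer $\hat\beta$ of $\mathcal L+P$ with support $S$ satisfies*
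$$G(\hat\beta)\le C\Delta_1 .$$

The event does not depend on $P$. Hence the whole penalty may be chosen after seeing $X$, $y$ and even $\beta^*$. In the example, the relevant variables are orthogonal and only one irrelevant variable is correlated with them. In particular, the same bound holds for the squared estimation error.

For the sparse Ridge, the rate can be guessed from the calculation behind the irrepresentable condition [11, 22]. Suppose that the effects are positive and that one irrelevant variable has correlation $r/q^{1/2}$ with each relevant one. Shrinkage then gives this variable a score of order $r\gamma bq^{1/2}$, which must be $O(b)$ if the variable is to stay out of the model. The gain, of order $\gamma q$, is thus $O(q^{1/2}/r)$.

A general penalty might try to reduce the loss without moving the estimate in the direction of that variable. The proof excludes this by aligning the irrelevant variable with the score of a prior distribution. Every substantial gain requires a movement along that score.

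Without symmetry, a penalty can simply exclude the troublesome variable, and a tuning rule can find it. The next theorem bounds what can be achieved in this way.

**Theorem 3.3.** *Assume (C1)–(C3), and let $1\le k\le q$ be an integer. Let $P^{(1)},\dots,P^{(M)}$ be penalties that do not depend on $(X,y,\beta^*)$. Let $\mathcal B$ be the set of all global minimizers of the $M$ functions $\mathcal L+P^{(l)}$.*

(a) (Correct signs) *There is a pair in $\mathcal M$ such that*
$$\mathbf P\{\exists\,\hat\beta\in\mathcal B:\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta^*),\ G(\hat\beta)>C\Delta_k\}\le4M\binom{q+k}k^{-1}+\frac4p .$$

(b) (Correct support) *There is a pair in $\mathcal M$ such that*
$$\mathbf P\{\exists\,\hat\beta\in\mathcal B:\operatorname{supp}(\hat\beta)=S,\ G(\hat\beta)>C\Delta_k\}\le4M\Big(\frac C{b^2w^2}+\frac kq\Big)^k+\frac4p .$$

The penalties may depend on $n,p,q,r,b,w$ and $\sigma_0$, and the choice among them is unrestricted. Taking $M=k=1$ shows that no fixed penalty improves on the order $\Delta_1$.

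### 3.3 Optimality of the sparse Ridge penalty

**Theorem 3.4.** *Assume (C1)–(C3), let $1\le k\le q$ be an integer, and set $\lambda=b/10$ and $\gamma=c_0\Gamma_k/q$. There are a nonrandom set $\mathcal T_k\subset\mathbb R^p$ with at most $(2p+1)^{k-1}$ elements, where $\mathcal T_1=\{0\}$, and a statistic $\hat t\in\mathcal T_k$ with the following property. For every pair in $\mathcal M$, with probability at least $1-Cw^2/q$, the function $\mathcal L+P_{\hat t}$ has a unique global minimizer $\hat\beta$, and*
$$\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta^*),\qquad G(\hat\beta)\ge c_0\Gamma_k/2 .$$

For $k=1$, $w=b$ and $\mu=0$, this estimator is the sparse Ridge estimator of [12].

To combine the bounds, say that a class of estimators has *optimal gain of order $\Gamma$* if there are constants $c_1,c_2>0$ with two properties.

- Some sequence of estimators in the class has correct signs and gain at least $c_1\Gamma$ with probability tending to one, uniformly over $\mathcal M$.
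- For every sequence in the class, the infimum over $\mathcal M$ of the probability of correct signs and gain above $c_2\Gamma$ tends to zero.

**Corollary 3.5.** *Assume (C1)–(C4). The optimal gain is of order*

(a) *$\Gamma^*$ for the class of all estimators;*

(b) *$\Gamma_1$ for the estimators (1) with a symmetric, possibly data-dependent, penalty;*

(c) *$\Gamma_\kappa$, where $\kappa=1+\log M/\log q$, for the estimators (1) whose penalty is chosen by the data from a nonrandom list of at most $M$ penalties, provided $p\le q^{1/\delta}$ and $\log M\le q^{1-\delta}$ for a fixed $\delta\in(0,1)$.*

*In (a), in (b), and in (c) with bounded $M$, the same holds with correct support in place of correct signs.*

## 4. EXAMPLES

Let $r=1/2$ and $p=3q$, which is the ratio used in the simulations of [12]. Table 1 lists the orders given by Corollary 3.5. Its last column is in the original units.

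*Table 1. Order of the optimal gain under the conditions of Corollary 3.5*

| Spread | All estimators | Symmetric penalties | $M$ penalties | Signal needed for a symmetric penalty to reach order $\Gamma^*$ |
|---|---|---|---|---|
| $w=b$ | $q/b^2$ | $\min\{q/b^2,q^{1/2}\}$ | $\min\{q/b^2,(q\kappa)^{1/2}\}$ | $\sigma_0q^{1/4}/n^{1/2}$ |
| $w=1$ | $q$ | $\min\{q,bq^{1/2}\}$ | $\min\{q,b(q\kappa)^{1/2}\}$ | $\sigma_0(q/n)^{1/2}$ |

### 4.1 Effects of a common order

Let $w=b$ and $b^2=C_0\log p$. The two-step estimator gains order $q/\log p$. A symmetric penalty can guarantee only order $q^{1/2}$, which is the order of the standard deviation of the oracle's own loss. For fixed $0<a<1/2$, a sign consistent gain of order $q^{1/2+a}$ requires a list with $\log M$ of order $q^{2a}\log q$, and such a list suffices. As the signals grow, the gap for symmetric penalties closes when $b$ reaches order $q^{1/4}$.

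### 4.2 Nearly equal effects

Let $w=1$. The two-step estimator now removes a fixed fraction of the oracle's loss as soon as $b^2\ge C_0\log p$. A selection consistent estimator with a symmetric penalty can guarantee this if and only if $b$ is at least of order $q^{1/2}$.

Since $p=3q$, this is the signal order $(p/n)^{1/2}$ in (2). That order is much larger than selection alone requires. Yet even with Gaussian errors, it cannot be lowered if the penalty must also improve the oracle's loss by a constant factor over this class.

## 5. CONCLUDING REMARK

Over the class $\mathcal M$ with $w=b$, the sparse Ridge estimator has the best order of gain among selection consistent estimators with symmetric penalties. For weak signals this order is far below that of the two-step estimator. The gap does not come from collinearity, since it persists when $r\to0$ as long as $rq^{1/2}/(bw)\to\infty$.

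The bounds are worst-case statements about global minimizers. They do not cover local minimizers picked out by an algorithm, or penalties with freely estimated coordinate weights such as the adaptive elastic net [24]. We have not determined the sharp constants, or the exact dependence on a growing $M$ when only the support must be correct.

## APPENDIX

Write $\|\cdot\|$ for $\|\cdot\|_2$. We identify $\mathbb R^S$ with the vectors that vanish outside $S$, and $x_S$ is the projection of $x$ on this space. Let $\xi=X'\varepsilon/n\sim N(0,\Sigma)$. Then
$$\mathcal L(x)=\mathcal L(\beta^*)+(x-\beta^*)'\Sigma(x-\beta^*)/2-\xi'(x-\beta^*),\tag{5}$$
and $\hat\beta^o-\beta^*=\Sigma_{SS}^{-1}\xi_S$. Consequently,
$$G(\hat\beta^o+u)=-2\xi'u-u'\Sigma u,\qquad u\in\mathbb R^S.\tag{6}$$

We use three published results.

- **Skew set-pair inequality** [6]. Let $(A_i,B_i)$, $1\le i\le N$, be pairs of sets with $|A_i|\le f$, $|B_i|\le k$ and $A_i\cap B_i=\emptyset$. If $A_i\cap B_j\ne\emptyset$ whenever $i<j$, then $N\le\binom{f+k}k$.
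- **Entropy of monotone functions** [18, Theorem 2.7.5]. For any probability measure $Q$ on $\mathbb R$, the monotone functions from $\mathbb R$ to $[0,1]$ can be covered by $\exp(C/x)$ balls of radius $x$ in $L_2(Q)$.
- **Dudley's inequality** [19, Theorem 8.1.6]. Suppose $E\exp(h'\omega)\le\exp(17\|h\|^2/2)$ for all $h$. Let $\mathcal U$ contain $0$, lie in the ball of radius $\rho$ about $0$, and have covering numbers $N(x)$. Then, with probability at least $1-2e^{-s^2}$,
$$\sup_{u\in\mathcal U}\omega'u\le C\Big\{\int_0^{\rho}(\log N(x))^{1/2}dx+s\rho\Big\}.$$

### The construction

Fix an integer $1\le k\le q$, and let $m=q+k$ and $\Psi=24m^{1/2}/w$. For $j\le m$, let
$$\theta_j=2b+wU_j/2+\zeta_j/4,$$
where $U_j$ has density $(315/256)(1-x^2)^4$ on $[-1,1]$ and $\zeta_j\sim N(0,1)$. Let $\eta\sim N(0,I_p)$. All these variables are independent.

Write $e^{-V}$ for the density of $\theta_j$ and put $\psi_j=\nabla V(\theta_j)$. Set $\theta_j=\psi_j=0$ for $j>m$, and define
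$$z=\theta+\eta,\qquad\omega=\psi-\eta,$$
$$G_1(u)=-2\psi'u-\|u\|^2/2,\qquad G_2(u)=2\omega'u-\|u\|^2/2 .$$
Let $\mathcal A$ be the set of $\theta$ such that
$$\max_{j\le m}|\theta_j-2b|\le b,\qquad\sum_{j\le m}(\theta_j-2b)^2\le qw^2,\qquad\|\psi\|_4\le24m^{1/4}/w .$$

Part (b) of the next lemma is an exponential form of the integration by parts behind the van Trees inequality [7].

**Lemma 1.** (a) *$\mathbf P(\theta\in\mathcal A)\ge1/2$. If $\theta\in\mathcal A$, then $\|\psi\|\le\Psi$, and $\|\psi_T\|^2\le bk^{1/2}\Psi$ whenever $|T|=k$.*

(b) *Let $S\subset\{1,\dots,m\}$. For all $h\in\mathbb R^S$,*
$$E\{\exp(h'\omega)\mid z_S\}\le\exp(17\|h\|^2/2).\tag{7}$$
*If $u\in\mathbb R^S$ is a measurable function of $z_S$ and of variables independent of $(\theta_S,\eta_S)$, then*
$$\mathbf P\{G_2(u)>68x\}\le e^{-x},\qquad x>0.\tag{8}$$

*Proof.* (a) The first condition of $\mathcal A$ can fail only if some $|\zeta_j|>2b$, which has probability at most $2pe^{-2b^2}<1/10$. Since $EU_j^2=1/11$ and $m\le 2q$, Markov's inequality shows that the second fails with probability at most $2(1/44+1/16)<1/5$.

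Differentiating the convolution gives
$$\psi_j=E\Big\{\frac{16U_j}{w(1-U_j^2)}\Bigm|\theta_j\Big\}.$$
By Jensen's inequality, $E\psi_j^4\le(16/w)^4(315/256)(2/5)<(16/w)^4/2$. Hence the third condition fails with probability at most $(2/3)^4/2<1/10$.

On $\mathcal A$, we have $\|\psi\|\le m^{1/4}\|\psi\|_4\le\Psi$ and
$$\|\psi_T\|^2\le k^{1/2}\|\psi\|_4^2\le(24/w)k^{1/2}\Psi\le bk^{1/2}\Psi.$$

(b) The function $e^{8x^2-V(x)}$ is a mixture of exponentials, so it is log-convex. Thus $\nabla^2V\le16$. The conditional density $\pi$ of $\theta_S$ given $z_S$ is proportional to $\exp\{-\sum_{j\in S}V(\theta_j)-\|z_S-\theta_S\|^2/2\}$. Therefore
$$\log\{\pi(\theta_S-h)/\pi(\theta_S)\}\ge h'\psi-8\|h\|^2-h'\eta-\|h\|^2/2 .$$
The ratio has conditional mean one, which gives (7). Taking $h=u/34$ conditionally gives $E\exp\{G_2(u)/68\}\le1$, and (8) follows. □

For $\theta\in\mathcal A$ and $T\subset\{1,\dots,m\}$ with $|T|=k$, define the *model $(\theta,T)$* by
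$$S=\{1,\dots,m\}\setminus T,\qquad\beta^*=\theta_S,\qquad\Sigma=I+va'+av',$$
where $v=r\psi_S/\Psi$ and $a=\mathbf 1_T/k^{1/2}$. Any $X$ with $X'X/n=\Sigma$ may be used. The vectors $v$ and $a$ have disjoint supports, so $\Sigma$ has unit diagonal and $\Sigma_{SS}=I$. Its eigenvalues belong to $\{1,1\pm\|v\|\}$, and $\|v\|\le r$. Hence the pair belongs to $\mathcal M$.

By (5), minimizers and gains depend on the noise only through $\xi$. We realize all the models on one probability space by setting
$$\xi=\eta+(v'\eta-\tau a'\eta)a,\qquad\tau=1-(1-\|v\|^2)^{1/2}\in[0,1).$$
Indeed, $a'\xi=v'\eta+(1-\tau)a'\eta$ and $x'\xi=x'\eta$ for $x\perp a$. Thus $\xi\sim N(0,\Sigma)$ given $\theta$.

Let $\mathcal E$ be the event that $\theta\in\mathcal A$ and $\|\eta\|_\infty\le b/2$. On $\mathcal E$, we have $b/2\le z_j\le7b/2$ for $j\le m$. By (C3), $\mathbf P(\|\eta\|_\infty>b/2)\le2/p$.

**Lemma 2.** *In the model $(\theta,T)$, up to a term free of $x$,*
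$$\mathcal L(x)=\|x-z\|^2/2+\sum_{j\in T}x_j\{d_j+k^{-1/2}v'(x-z)\},\tag{9}$$
*where $d_j$ is free of $x$ and $d_j\le7b/2$ on $\mathcal E$. For $x\in\mathbb R^S$ and $u=x-z_S$,*
$$G(x)=G_1(u)+G_2(u).\tag{10}$$
*Moreover, $G_1(u)\le2\Psi^2$, and $G_1(u)>0$ implies $\|u\|<4\Psi$.*

*Proof.* Since $a'\beta^*=0$, the right side of (5) equals, up to a constant,
$$\|x-\beta^*\|^2/2-\eta'x+(a'x)\{v'(x-\beta^*)-v'\eta+\tau a'\eta\}.$$
The first two terms equal $\|x-z\|^2/2+\sum_{j\in T}\theta_jx_j$ up to a constant. The expression in braces equals $v'(x-z)+\tau a'\eta$. This gives (9) with $d_j=\theta_j+\tau k^{-1/2}a'\eta$.

Next, $\xi_S=\eta_S$ and $\hat\beta^o=z_S$, so (10) follows from (6). The last claims follow from $G_1(u)\le2\Psi\|u\|-\|u\|^2/2$. □

### Proofs of the limits

*Proof of Proposition 3.1(b).* Take $k=1$, $S=\{1,\dots,q\}$, $\beta^*=\theta_S$ and a fixed design with $\Sigma=I$, so that we may take $\xi=\eta$. Then (8) applies to $u=(\hat\beta-z)_S$. If $\theta\in\mathcal A$ and $\hat\beta$ has support $S$, then (6) gives
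$$G(\hat\beta)=G_1(u)+G_2(u)\le2\Psi^2+G_2(u).$$
Since $\Psi^2\le C\Gamma^*$, it follows that
$$\mathbf P\{\theta\in\mathcal A,\ \operatorname{supp}(\hat\beta)=S,\ G(\hat\beta)>C\Gamma^*\}\le e^{-\Gamma^*}.$$
As $\mathbf P(\theta\in\mathcal A)\ge1/2$, the conditional probability is at most $2e^{-\Gamma^*}$ for some $\theta\in\mathcal A$. □

*Proof of Theorem 3.2.* Take $k=1$ and $T=\{m\}$, and work on $\mathcal E$. Let $x$ be a global minimizer with support $S$ for some symmetric penalty, and let $u=x-z_S$. Exchanging two coordinates of $x$ preserves the penalty, so it cannot decrease $\mathcal L$. We use this fact to bound both terms in (10).

First, suppose $G_1(u)>0$. Then $\|u\|<4\Psi\le136q^{1/2}$, so $|u_i|<136<b/2$ for some $i\in S$. For this index, $0<x_i\le4b$. Exchanging coordinates $i$ and $m$ in (9) gives
$$0\le x_i\{z_i-z_m+d_m+v'u-v_ix_i\}.$$
Hence $-v'u\le3b+7b/2+2b<9b$. Since $v=r\psi_S/\Psi$, we have in all cases
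$$G_1(u)\le18b\Psi/r\le C\Delta_1.\tag{11}$$

Second, exchanging $i,j\in S$ gives $(x_i-x_j)(z_i-z_j)\ge0$. The $z_j$ are almost surely distinct, so $x_j$ is a nondecreasing function of $z_j$ on $S$. We now use the standard chaining argument for isotonic regression; see [4].

By (7) and (C3),
$$\mathbf P(\|\omega_S\|_\infty>b/2)\le2qe^{-b^2/136}\le2/q.$$
Suppose $\|\omega_S\|_\infty\le b/2$. The $j$th term of $G_2(x-z_S)$ is concave in $x_j$, with its maximum at $z_j+2\omega_j\in[-5b,5b]$. Truncating $x$ to $[-5b,5b]$ therefore keeps it monotone and does not decrease $G_2$. So $G_2(u)\le\sup_{\mathcal U}G_2$, where
$$\mathcal U=\{\tilde x-z_S:\ \tilde x\in[-5b,5b]^S,\ \tilde x_j\text{ is nondecreasing in }z_j\}.$$

Condition on $z_S$ alone, with $\|z_S\|_\infty\le5b$. The set $\mathcal U$ is then fixed and convex, and it contains $0$. Its log covering number at radius $\epsilon$ is at most $Cbq^{1/2}/\epsilon$. By (7) and Dudley's inequality, with conditional probability at least $1-2/q$,
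$$\sup_{h\in\mathcal U,\ \|h\|\le\rho}\omega'h\le C\{(bq^{1/2}\rho)^{1/2}+\rho(\log q)^{1/2}\}.$$
Take $\rho^2$ to be a large absolute multiple of $(b^2q)^{1/3}$, so that the right side is at most $\rho^2/4$.

If $h\in\mathcal U$ and $\|h\|\le\rho$, then $G_2(h)\le\rho^2/2$. If $\|h\|>\rho$, then $\rho h/\|h\|\in\mathcal U$, so $\omega'h\le\rho\|h\|/4$ and $G_2(h)\le0$. The assumptions give $w^3\le bq^{1/2}$, and hence
$$G_2(u)\le C(b^2q)^{1/3}\le Cbq^{1/2}/w\le C\Delta_1.\tag{12}$$

The events excluded in deriving (11) and (12) do not depend on the penalty. Their union meets $\{\theta\in\mathcal A\}$ in probability at most $C/q$. For some $\theta\in\mathcal A$, their conditional probability is therefore at most $2C/q$. The model $(\theta,T)$ is the required pair. □

For general penalties we compare different models instead of permuting coordinates. Let $L=18bk^{1/2}\Psi/r$. Fix a penalty $P$, an integer $f\ge0$ and a realization of $(\theta,\eta)$. Call $T$ *exceptional* if, in the model $(\theta,T)$, some global minimizer $x$ of $\mathcal L+P$ has support $S$, has at most $f$ negative coordinates, and satisfies $G_1(x-z_S)>L$.

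**Lemma 3.** *On $\mathcal E$, at most $\binom{f+k}k$ sets are exceptional.*

*Proof.* For each exceptional $T$, choose such a minimizer $x^T$. Let $R_T$ be its set of negative coordinates, and let
$$F(T)=\|x^T-z\|^2/2+P(x^T)<\infty.$$
Note that $R_T\cap T=\emptyset$ and $|R_T|\le f$.

Let $T\ne\tilde T$ be exceptional with $F(\tilde T)\le F(T)$. We claim that $R_{\tilde T}\cap T\ne\emptyset$. Write $S,\tilde S$ for the two supports, $\tilde x=x^{\tilde T}$ and $\tilde u=\tilde x-z_{\tilde S}$. By Lemma 1(a),
$$\begin{aligned}
\psi_S'(\tilde x-z)&=\psi'\tilde u-\psi_T'\tilde u-\sum_{j\in\tilde T\setminus T}\psi_jz_j\\
&\le\psi'\tilde u+\|\tilde u\|^2/4+\|\psi_T\|^2+4bk^{1/2}\Psi\\
&\le-G_1(\tilde u)/2+5bk^{1/2}\Psi\ <\ -4bk^{1/2}\Psi/r .
\end{aligned}$$
So in the model $(\theta,T)$, every expression in braces in (9) is negative at $\tilde x$.

If the claim failed, then $\tilde x_j\ge0$ on $T$, and $\tilde x_j>0$ on the nonempty set $T\setminus\tilde T$. With the constant in (9) omitted, the objective of this model would be less than $F(\tilde T)$ at $\tilde x$ and equal to $F(T)$ at $x^T$. This contradicts the optimality of $x^T$ and proves the claim.

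List the exceptional sets in nondecreasing order of $F$. The skew set-pair inequality, applied to the pairs $(R_T,T)$, gives the result. □

*Proof of Theorem 3.3.* Let $N=\binom mk$. Fix $T$ and a penalty $P$ in the list. By (9), a global minimizer $x$ with support $S$ also minimizes $\|x-z\|^2/2+P(x)$ over $\mathbb R^S$. If $P$ is identically infinite on $\mathbb R^S$, there is no such minimizer. Otherwise
$$\phi(z_S)=\sup_{x\in\mathbb R^S}\{z_S'x-\|x\|^2/2-P(x)\}$$
is a finite convex function, and $x$ is a subgradient of $\phi$ at $z_S$.

The function $\phi$ is differentiable almost everywhere, and $z_S$ has a density. So, almost surely, the only candidate is $x=\nabla\phi(z_S)$, which is a measurable function of $z_S$ alone. By (8),
$$\mathbf P\{G_2(\nabla\phi(z_S)-z_S)>68\log N\}\le1/N.\tag{13}$$

Now draw $T$ uniformly from its $N$ possible values, independently of $(\theta,\eta)$. Let $\mathcal F_f$ be the event that $\theta\in\mathcal A$ and that some $x\in\mathcal B$ has support $S$, at most $f$ negative coordinates, and $G(x)>L+68\log N$.

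By (10), on $\mathcal F_f\cap\mathcal E$, either the event in (13) occurs for one of the $M$ penalties, or $T$ is exceptional for one of them. Lemma 3 gives
$$\mathbf P(\mathcal F_f)\le\frac2p+\frac MN+\frac MN\binom{f+k}k.\tag{14}$$
Hence there are $\theta\in\mathcal A$ and $T$ for which the conditional probability is at most
$$4/p+4M\binom{f+k}k\Big/N.$$
Also $\log N\le k\log(2eq/k)\le C(qk)^{1/2}$, so $L+68\log N\le C\Delta_k$. Taking $f=0$ proves (a).

For (b), take $f=\lfloor64\Psi^2/b^2\rfloor$, which is at most $Cq/(b^2w^2)$. On $\mathcal E$, each negative coordinate of $x\in\mathbb R^S$ contributes more than $b^2/4$ to $\|x-z_S\|^2$. By Lemma 2, $G_1(x-z_S)>L$ thus already implies that $x$ has at most $f$ negative coordinates. So (14) remains true when the restriction on signs is dropped from $\mathcal F_f$. Finally,
$$\binom{f+k}k\Big/\binom{q+k}k=\prod_{i=1}^k\frac{f+i}{q+i}\le\Big(\frac{f+k}q\Big)^k,$$
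which proves (b). □

### Proofs of attainability

Fix a pair in $\mathcal M$. Let $s=\operatorname{sign}(\beta^*)$, $b_0=b/200$ and $K=\Sigma_{SS}+2\gamma I$. Since $\gamma\le c_0/w^2$, the eigenvalues of $K$ lie in $[1/2,2]$. The next lemma uses greedy coordinate descent.

**Lemma 4.** *For each $e\in\mathbb R^p$, one can compute $t\in(b_0/2)\mathbb Z^p$ with $\|t\|_1\le4\|e\|^2/b_0$ such that $h=-K^{-1}(e+t)_S$ satisfies*
$$\|h\|_\infty\le b_0,\qquad\|h\|\le2\|e\|,\qquad\|(\Sigma h+e+t)_{S^c}\|_\infty\le b_0 .$$

*Proof.* Start from $t=0$. While some $j\in S$ has $|h_j|>b_0$, add $(b_0/2)\operatorname{sign}(h_j)$ to $t_j$ for the first such $j$, and update $h$. The nonnegative quantity $(e+t)_S'K^{-1}(e+t)_S=h'Kh$ is initially at most $2\|e_S\|^2$. Each step decreases it by at least $b_0^2-b_0^2/2$. So the procedure stops after at most $4\|e_S\|^2/b_0^2$ steps, and then $\|h\|^2\le2h'Kh\le4\|e_S\|^2$.

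Next let $d=(\Sigma h+e)_{S^c}$. The block $\Sigma_{S^cS}$ has operator norm at most $1/2$, so
$$\|d\|\le\|e_S\|+\|e_{S^c}\|\le2^{1/2}\|e\|.$$
For each $j\notin S$ with $|d_j|>b_0$, let $t_j$ be $-d_j$ rounded toward zero to a multiple of $b_0/2$. Then $|t_j|\le d_j^2/b_0$. Each of the two stages contributes at most $2\|e\|^2/b_0$ to $\|t\|_1$. □

*Proof of Theorem 3.4.* Let
$$\mathcal T_k=\{t\in(b_0/2)\mathbb Z^p:\|t\|_1\le(k-1)b_0/2\}.$$
Every element is a sum of $k-1$ vectors, each of which is zero or $\pm b_0/2$ times a coordinate vector. Hence $|\mathcal T_k|\le(2p+1)^{k-1}$.

For either choice of $\mu$, we have $\|\beta^*-\mu s\|\le3wq^{1/2}$. The coordinates of
$$\Sigma^{-1}\xi,\qquad\hat\beta^o-\beta^*,\qquad K^{-1}\xi_S,\qquad\nabla\mathcal L(\hat\beta^o)$$
are centered Gaussian variables with variance at most $2$. By (C3), they are all bounded by $b_0$ in absolute value with probability at least $1-8/p$.

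Let $\chi=\xi_S'\Sigma_{SS}^{-1}\xi_S\sim\chi^2_q$. By Chebyshev's inequality, with probability at least $1-Cw^2/q$,
$$3q/4\le\chi\le2q,\qquad\xi_S'K^{-1}(\beta^*-\mu s)_S\ge-q/8 .$$
We work on these events. Then $\hat s=s$, $\tilde\beta=\hat\beta^o$ and $\|\hat\beta^o-\mu s\|\le5wq^{1/2}$.

First, we define the tuning rule. Let
$$g=2\gamma(\hat\beta^o-\mu s),\qquad e=-(\Sigma-I)g/(1+2\gamma).$$
Then $\|g\|_\infty\le8\gamma b\le b_0$, $\|g\|\le10\gamma wq^{1/2}$, and $\|e\|\le r\|g\|\le10c_0bk^{1/2}$. Take $t$ and $h$ from Lemma 4. Since
$$2\|t\|_1/b_0\le8\|e\|^2/b_0^2<k,$$
we have $t\in\mathcal T_k$. The statistic $\hat t$ is obtained by the same computation from $(\hat s,\tilde\beta)$, and is set to zero if the result is outside $\mathcal T_k$. On our events, $\hat t=t$.

Second, we identify the global minimizer. Define
$$Q(\beta)=\mathcal L(\beta)+\gamma\|\beta\|^2-2\gamma\mu s'\beta+t'\beta,\qquad\hat\beta=\hat\beta^o-g/(1+2\gamma)+h .$$
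Then $\nabla Q(\hat\beta)=\nabla\mathcal L(\hat\beta^o)+(\Sigma+2\gamma I)h+e+t$. This vector vanishes on $S$, and its other coordinates are bounded by $2b_0$. Also $\hat\beta\in\mathbb R^S$ and $\|\hat\beta-\beta^*\|_\infty\le3b_0$. Hence $\hat\beta$ has the correct signs, and $s_j\hat\beta_j\ge5\lambda$ on $S$.

Let $H(x)=J(x)-\gamma x^2$. On $(0,\lambda)$ we have $\lambda-x\le\nabla H(x)\le\lambda$. Thus $H(x)\ge\lambda x/2$ on $[0,\lambda]$, and $H(x)=H(\lambda)\le\lambda^2$ for $x\ge\lambda$. The objective is
$$\mathcal L(\beta)+P_t(\beta)=Q(\beta)+\sum_{j=1}^p\{H(|\beta_j|)-2\gamma\mu(|\beta_j|-s_j\beta_j)\}.$$
Put $x=\beta-\hat\beta$. The smallest eigenvalue of $\Sigma$ is at least $1/2$, and $2b_0+2\gamma\mu\le\lambda/4$. So the objective at $\beta$ exceeds that at $\hat\beta$ by at least $\gamma\|x\|^2+\sum_jD_j$, where
$$D_j=\begin{cases}x_j^2/4+H(|x_j|)-\lambda|x_j|/4,&j\notin S,\\[2pt] x_j^2/4+H(|\beta_j|)-H(\lambda)-2\gamma\mu(|\beta_j|-s_j\beta_j),&j\in S.\end{cases}$$
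Each $D_j$ is nonnegative:

- If $j\notin S$, use $H(|x_j|)\ge\lambda|x_j|/2$ when $|x_j|\le\lambda$, and $x_j^2\ge\lambda|x_j|$ otherwise.
- If $j\in S$ and $s_j\beta_j\ge\lambda$, then $D_j=x_j^2/4$.
- If $j\in S$ and $s_j\beta_j<\lambda$, then $|x_j|\ge4\lambda$ and $|\beta_j|-s_j\beta_j\le2|x_j|$. Hence $D_j\ge x_j^2/4-\lambda^2-\lambda|x_j|/2>0$.

So $\hat\beta$ is the unique global minimizer.

Third, we bound the gain. The vector $u=\hat\beta-\hat\beta^o$ equals $-K^{-1}(g+t)_S$, and $\|u\|\le\|g\|+2\|e\|\le2\|g\|$. By (6),
$$G(\hat\beta)=4\gamma\xi_S'K^{-1}\Sigma_{SS}^{-1}\xi_S+4\gamma\xi_S'K^{-1}(\beta^*-\mu s)_S+2\xi_S'K^{-1}t_S-u'\Sigma u .$$
The matrices $K$ and $\Sigma_{SS}$ commute, so the first term is at least $2\gamma\chi\ge3\gamma q/2$. The second is at least $-\gamma q/2$. The third is at least $-2b_0\|t\|_1\ge-8\|e\|^2\ge-2\|g\|^2$. Finally, $u'\Sigma u\le6\|g\|^2$. Therefore
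$$G(\hat\beta)\ge\gamma q-800\gamma^2w^2q\ge\gamma q/2=c_0\Gamma_k/2 .\qquad\square$$

*Proof of Proposition 3.1(a).* Use the events of the preceding proof together with $\xi'(\beta^*-\mu s)\ge-q/4$, which fails with probability at most $Cw^2/q$. Then $u=\hat\beta^{ts}-\hat\beta^o=-\alpha(\hat\beta^o-\mu s)$ satisfies $\|u\|_\infty\le b_0$, so the signs are correct. By (6),
$$G(\hat\beta^{ts})=2\alpha\chi+2\alpha\xi'(\beta^*-\mu s)-u'\Sigma u\ge\alpha q-38\alpha^2w^2q\ge\alpha q/2 .\qquad\square$$

*Proof of Corollary 3.5.* Part (a) follows from Proposition 3.1, whose part (b) also bounds the gain of every smaller class by $C\Gamma^*$. For (b), use Theorem 3.4 with $k=1$, and use Theorem 3.2 whenever $\Delta_1<\Gamma^*$.

For (c), apply Theorem 3.4 with $k=1+\lfloor\log M/\log(2p+1)\rfloor$, which is of order $\kappa$. Conversely, let $k=\lceil2\kappa/\delta\rceil$. For large $q$ we have $k\le q^{1-\delta/2}$, so
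$$\binom{q+k}k\ge(q/k)^k\ge q^{\kappa}=qM .$$
The probability in Theorem 3.3(a) then tends to zero.

Proposition 3.1(b) and Theorem 3.2 require only correct support. For bounded $M$, the statement about supports follows from Theorem 3.3(b) with $k=1$, since $b\to\infty$. □
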